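# Optimal Performance of Pseudo-Random Sequences for Radar Detection of Randomly Placed Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best possible performance of a radar sending a pseudo-random sequence of length $N$ is determined. We assume white Gaussian noise at a fixed signal-to-noise ratio $\gamma$, and a Poisson number of targets with mean $\mu N/\log N$. The targets are independent, with uniform positions and phases, and their strengths may have any law with finite moments. As $N\to\infty$, the following holds for every pseudo-random sequence: (i) to leading order, no other sequence gives more information about the targets, and (ii) outside a countable set of values of $\gamma$, an explicit formula gives the optimal probability of detection at every polynomial level of false targets. For equal strengths and $\mu<\min\{\log(1+\gamma),\gamma/2\}$, the probability of detection can tend to one while the expected number of false targets tends to zero. No sequence achieves this above that threshold, and the matched filter needs $\mu<1/2$. The optimal scheme is not computationally efficient.

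## I. Introduction

A radar reads the positions and velocities of objects from the echo of a signal. The echoes of different objects interfere, which limits how many can be detected. This note computes the limit in the digital model of [1], [2].

We write $V=\mathbb Z_N\times\mathbb Z_N$ and call its points *cells*. The time-frequency shifts act on $\mathbb C(\mathbb Z_N)$ by
$$[\pi(\tau,\omega)f][n]=e^{2\pi i\omega n/N}f[n-\tau].$$
Inner products are linear in the first variable. Matrices and tensors carry the Hilbert–Schmidt norm. Logarithms are natural, and $L=\log N$.

### A. Model of Digital Radar

The radar sends a norm-one sequence $S$ and receives
$$R=\sum_k\alpha_k\,\pi(v_k)S+\mathcal W .$$
The *load* $\mu>0$ and the *signal-to-noise ratio* $\gamma>0$ are fixed, and $r=\mu N/\log N$.

*Assumption* (**Random scene**): The number of targets is Poisson with mean $r$. Their cells $v_k$ are uniform in $V$.

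*Assumption* (**Random phases**): We have $\alpha_k=\sqrt{x_k/r}\,e^{i\theta_k}$ with $\theta_k$ uniform. The *strengths* $x_k$ are copies of a fixed variable $x\ge0$ with $Ex=1$ and all moments finite.

*Assumption* (**White noise**): The coordinates of $\mathcal W$ are circular complex Gaussians of variance $1/(\gamma N)$.

All these variables are independent. The main examples are *equal strengths*, $x=1$, and *Rayleigh targets*, where $x$ is exponential.

### B. Objectives of the Paper

Fish and Gurevich [1] proved that the pseudo-random method succeeds for $N^{1-\delta}$ targets in arbitrary positions. For random scenes, results based on coherence [5]–[7] reach the order $N/\log N$, without sharp constants. We ask what the best receiver achieves at this critical order, and whether the answer depends on the pseudo-random sequence.

Sharp results are known when the vectors $\pi(v)S$ are replaced by independent Gaussian vectors. The principle that optimal detection reduces to a one-target problem with an effective noise level comes from multiuser detection [8]. The corresponding information formula was proved at linear sparsity in [9]. The closest results are those at sublinear sparsity: Reeves, Xu and Zadik [10] found the threshold for equal coefficients, and Luneau, Barbier and Macris [11, Theorem 2] obtained a formula of the same form as our Theorem III.2. For fading channels see [12].

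These proofs average over the matrix. The universality theorem of [13] allows nearly deterministic matrices, but concerns regularized least squares at a fixed aspect ratio. Here the $N\times N^2$ matrix is fixed, and only a sidelobe bound on $S$ is used.

## II. Pseudo-Random Sequences and Detection Schemes

### A. Pseudo-Random Sequences

The *ambiguity function* is $\mathcal A(f,g)[v]=\langle\pi(v)f,g\rangle$. As in [1], a norm-one sequence $S$ is *$B$-pseudo-random* if
$$|\mathcal A(S,S)[v]|\le B/\sqrt N\qquad(v\ne0).\tag{2.1}$$
For primes $N\ge5$, the sequence $e^{2\pi in^3/N}/\sqrt N$ has $B=1$ [3]. Other examples appear in [4]. Unless stated otherwise, $S=S_N$ is any family satisfying (2.1) with $B$ fixed, and $N\to\infty$.

Put $\phi_v=\pi(v)S$. For every norm-one $S$,
$$\sum_{v\in V}\phi_v\phi_v^*=N\cdot I.\tag{2.2}$$

### B. Detection Schemes

A *scheme* is a possibly randomized rule that reports a set of cells after seeing $R$. It may depend on $S,\mu,\gamma$ and the law of $x$. The *pseudo-random (PR) method*, or matched filter, reports the cells where $|\mathcal A(S,R)|$ exceeds a threshold.

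## III. Performance of the Optimal Scheme

We use the criteria of [1]. The *probability of detection* $P_D$ is the expected number of targets whose cell is reported, divided by $r$. The *expected number of false targets* $E_{FT}$ is the expected number of reported empty cells. Define
$$\Psi(p)=p-1-\log p+E\min(\mu,\gamma px),\qquad p>0 .$$
For each $\mu$, the minimizer of $\Psi$ is unique for all but countably many $\gamma$. Indeed, $\min\Psi-\log\gamma$ is concave in $1/\gamma$, and each minimizer $p$ gives a supporting line of slope $\gamma p$.

**Theorem III.1 (Optimal performance).** *Assume the model of Section I-A with $S$ pseudo-random, and suppose that $\Psi$ has a unique minimizer $p_*$. Let $b>0$.*

*(i) Some scheme has $E_{FT}=o(N^{2-b})$ and $\liminf P_D\ge P(\gamma p_*x>b\mu)$.*

*(ii) Every scheme with $E_{FT}\le N^{2-b+o(1)}$ has $\limsup P_D\le P(\gamma p_*x\ge b\mu)$.*

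The requirement $E_{FT}\to0$ of [1] corresponds to $b=2$.

**Theorem III.2 (Information in the echo).** *In the model of Section I-A, the mutual information between the targets and $R$ is $N\min\Psi+o(N)$ for pseudo-random $S$. For arbitrary norm-one $S$ it is at most $N\min\Psi+o(N)$.*

**Corollary III.3 (Capacity).** *Assume the same model with equal strengths, and let*
$$\mu_*=\min\{\log(1+\gamma),\ \gamma/2\}.$$
*If $\mu<\mu_*$, every pseudo-random $S$ admits a scheme with $P_D\to1$ and $E_{FT}\to0$. If $\mu>\mu_*$, no norm-one $S$ does.*

**Remark III.4 (The PR method).** Theorem III.1 describes the PR method if $p_*$ is replaced by $1/(1+\gamma)$, as shown in Section V. Its capacity is therefore $\gamma/(2+2\gamma)<1/2$. For Rayleigh targets with $E_{FT}\to0$, the optimal limit of $P_D$ is $\exp(-2\mu/(\gamma p_*))$. At $\gamma=1000$ and $\mu=5$ this is about $0.99$, against $4.5\cdot10^{-5}$ for the PR method.

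**Remark III.5 (Uniform attenuation).** In [1] the number of targets is fixed and $\vec\alpha$ is uniform on the unit sphere. With uniform positions and white noise, part (i) holds there too, with $x$ exponential. The receiver multiplies $R$ by the norm of an independent Gaussian vector, which makes the $\alpha_k$ independent Gaussians. It then adds simulated targets and noise to obtain our model with load $(1+\delta)\mu$, which is possible outside an event of probability $e^{-\Omega(r)}$. It discards the simulated cells and lets $\delta\to0$.

## IV. Conclusions

For randomly placed targets, all pseudo-random sequences have the same optimal performance. The best receiver behaves as if each target were alone and the noise power were multiplied by $1/p_*$. Unlike [1], we do not treat arbitrary positions. We also leave open how much of the gain over the PR method is available in polynomial time.

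## V. Proof of the Theorems

We start with a sketch. Let $\ell(z)$ be the log-likelihood ratio of one extra target of amplitude $z$. By (2.1), the graph of $\ell$ has nearly constant curvature wherever $\ell<\log N$. This gives a paraboloid around $0$, but leaves room for other valleys. Random phases and a correlation inequality would spread such a valley over a whole circle, which contradicts convexity.

The mean of $\ell$ and its curvature are the two partial derivatives of the entropy of the echo. This gives a differential inequality that determines the entropy, in the spirit of [14].

Two more devices handle false alarm probabilities below $1/N$. The receiver measures its own cancellation errors on simulated targets, an idea akin to knockoffs [16]. For the converse, a strong target is imitated in finitely many small steps by biasing the weak ones.

**Notation.** Put $Y=\sqrt{\gamma N}R$ and $c=\gamma x/\mu$. A target becomes $U=z\phi_v$, with $v$ uniform, the phase of $z$ uniform, and $|z|^2=cL$. In the lemmata, $c\geq0$ may have any fixed law with finite moments.

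Let $Z_{\lambda,s}$ be the sum of a Poisson$(\lambda N/L)$ number of targets and white Gaussian noise of variance $s$ per coordinate. Thus $Y=Z_{\mu,1}$, and the parameters add under independent sums. If $f$ is the density of $Z=Z_{\lambda,s}$, put
$$h_N(\lambda,s)=-\frac1NE\log f(Z)-\log(\pi e),\qquad \ell(z)=\log\frac{f(Z)}{f(Z+z\phi_v)} .$$
The law of $Z$ is invariant under every $e^{i\theta}\pi(v)$, so the law of $\ell(z)$ depends only on $|z|$.

Let $\ell'$ be the same ratio after an independent vector is added to $Z$. Direct integration gives
$$Ee^{-\ell}=1,\qquad Ee^{\ell'-\ell}=1.\tag{5.1}$$
For every *test*, meaning a function $0\le\chi\le1$,
$$E\chi(Z+z\phi_v)\le P(\ell(z)>aL)+N^aE\chi(Z).\tag{5.2}$$
By Mecke's formula, an expected sum over the targets of $Z$ is computed by adding one independent target to $Z$. A quantity is *negligible* if it is $O(N^{-\kappa})$ for some $\kappa>0$.

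Define $\Theta(p)=E\min(1,pc)$ and
$$F(\lambda,s)=\min_{p>0}\{ps-1-\log p+\lambda\Theta(p)\},$$
so that $F(\mu,1)=\min\Psi$. The right and left $s$-derivatives of $F$ are the smallest and largest minimizers.

Call $(\lambda,s)$, with $\lambda,s>0$, *regular* if the minimizer $p$ is unique. The minimizers at nearby pairs then tend to $p$. The concave function $\Theta$ has no corner at a minimizer, so
$$P(pc=1)=0,\qquad 1/p=s+\lambda E[c;\,pc\le1].\tag{5.3}$$
By concavity of $F$, all but countably many pairs on a ray from the origin are regular.

The following lemmata are proved in Section VI.

**Lemma V.1 (One target).** *Suppose $h_N\to h$ locally uniformly, possibly along a subsequence, and $(\lambda_N,s_N)\to(\lambda,s)$ with $\lambda,s>0$. Let $p_+\le p_-$ be the right and left derivatives of $h(\lambda,\cdot)$ at $s$. Let $\ell$ be the ratio of an independent target added to $Z_{\lambda_N,s_N}$, and let $\varepsilon>0$.*

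*(a) $P\big(\ell\le(\min(1,p_+c)-\varepsilon)L\big)\to0$.*

*(b) If $p_+=p_-=p>0$, then $P\big(pc<1,\ \ell\ge(pc+\varepsilon)L\big)$ is negligible.*

**Lemma V.2 (Entropy).** *We have $h_N\to F$ locally uniformly. For arbitrary norm-one $S$, $\limsup h_N\le F$.*

**Lemma V.3 (Gaussian tails).** *Let $w\in V$, $0<\bar c\le\infty$ and $(\lambda_N,s_N)\to(\lambda,s)$ with $s>0$. Obtain $Z$ from $Z_{\lambda_N,s_N}$ by deleting the targets in $w$ and those with $c>\bar c$. Put $\nu=s+\lambda E[c;c\le\bar c]$. For fixed $a>0$,*
$$P(|\langle Z,\phi_w\rangle|^2\ge aL)=N^{-a/\nu+o(1)}.$$

**Lemma V.4 (Rough detection).** *Let $(\lambda,s)$ be regular with minimizer $p$. The set of cells of the targets with $pc>1$ can be estimated from $Z_{\lambda,s}$ with $o(N/L)$ errors, in probability.*

**Lemma V.5 (Weak targets act as noise).** *Let $(\mu,1)$ be regular and $\nu=1/p_*$. Obtain $Z$ from $Z_{\mu,1}$ by deleting the targets in a cell $w$ and those with $c>\nu$. Fix $a>0$. If $|z|^2\le aL$ and tests $\chi=\chi_N$ satisfy $E\chi(Z+z\phi_w)\ge N^{-o(1)}$, then*
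$$E\chi(Z)\ge N^{-a/\nu-o(1)}.$$

**Simulated targets.** A receiver holding $Y=Z_{\lambda,s}$ can draw an independent $\tilde Y=Z_{\delta\lambda,\delta s}$, with $0<\delta\le1$, and form
$$Y^+=Y+\tilde Y,\qquad Q=Y-\tilde Y/\delta=\sum_k\sigma_kU_k+G_Q .$$
Here $U_k=z_k\phi_{v_k}$ runs over the pooled targets. The label $\sigma_k$ is $1$ for a true target and $-1/\delta$ for a simulated one.

Let $\mathcal F$ be generated by the unlabelled pooled targets, the pooled noise and any further coins of the receiver. Then $Y^+$ is $\mathcal F$-measurable. Given $\mathcal F$, the $\sigma_k$ are independent and centered, and $G_Q$ is independent white Gaussian noise of variance $s(1+1/\delta)$. We always choose $\delta$ so that the parameters of $Y^+$ are regular, and denote their minimizer by $p'$.

**Proof of Theorem III.1.** Put $\nu=1/p_*$. The condition $\gamma p_*x>b\mu$ reads $c>b\nu$.

**(A)** *Proof of (i).* Call a pooled target *strong* if $p'c>1$. Let $\Lambda$ be the set of cells of all pooled targets, and $\Lambda_s$ that of the strong ones. The receiver draws $\Lambda'$ from the conditional law of $\Lambda_s$ given $Y^+$. The pairs $(Y^+,\Lambda_s)$ and $(Y^+,\Lambda')$ have the same law, so both sets are close to the estimate of Lemma V.4. Hence $\Delta=\Lambda'\triangle\Lambda_s$ has size $o(r)$ in probability.

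*Step 1: the filter.* Put $\Gamma(u,w)=\langle\phi_u,\phi_w\rangle1_{u\ne w}$. For $J\subset V$ put
$$\Sigma_J(u,w)=\sum_{j\in J}\Gamma(u,j)\Gamma(j,w).$$
Call $J$ *flat* if $|J|\le3r$ and $|\Sigma_J(u,w)|\le C_0/\sqrt N$ for all $u\ne w$.

For $J=\Lambda$ or $\Lambda_s$, the summands are independent and bounded by $B^2/N$. For $u\neq w$, the mean is $O(1/(L\sqrt N))$ by (2.2), and the variance is $O(1/(NL))$. Bernstein's inequality and a union bound show that, for $C_0$ large, both sets are flat with probability tending to one. The same then holds for $\Lambda'$.

Define $d_w=\sum_{j\in\Lambda'}\Gamma(w,j)\phi_j$. Put $e_k(w)=0$ if $v_k=w$, and otherwise
$$\begin{aligned}e_k(w)&=\langle U_k,d_w\rangle-1_{k\text{ strong}}\langle U_k,\phi_w\rangle\\&=z_k\big[\Sigma_{\Lambda'}(v_k,w)+(1_{v_k\in\Lambda'}-1_{k\text{ strong}})\Gamma(v_k,w)\big].\end{aligned}$$
If $\Lambda'$ is flat, then $|\langle\phi_u,d_w\rangle|\le C/\sqrt N$ for $u\ne w$. Therefore
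$$|e_k(w)|^2\le Cc_kL/N,\qquad\|d_w\|^2\le C/L.\tag{5.4}$$

*Step 2: the errors are usually small.* We claim that
$$\sum_{w\in\Lambda}\sum_k|e_k(w)|^2=o(r)\quad\text{in probability}.\tag{5.5}$$
With probability tending to one, no two targets share a cell. By (5.4), the targets with $c_k>t$ contribute $O(rE[c;c>t])$. So it suffices to show that the squared brackets sum to $o(r^2/N)$.

The indicator term contributes $O(|\Delta|r/N)$. The term $\Sigma_{\Lambda_s}$ contributes $O(r^2/(NL))$ in expectation, since $\Sigma_{\Lambda_s}(u,w)$ is independent of the contents of $u$ and $w$.

On $\Lambda\times\Lambda$, the remaining term $\Sigma_{\Lambda'}-\Sigma_{\Lambda_s}$ equals $\Gamma_1D_1\Gamma_1^*$. Here $\Gamma_1$ is the $\Lambda\times\Delta$ block of $\Gamma$, and $D_1$ is a diagonal matrix of signs. Flatness of $\Lambda$ gives
$$\|\Gamma_1D_1\Gamma_1^*\|^2\le\|\Gamma_1^*\Gamma_1\|^2=\sum_{j,j'\in\Delta}|\Sigma_\Lambda(j,j')|^2\le C\Big(\frac{|\Delta|}{L^2}+\frac{|\Delta|^2}N\Big).$$
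This is $o(r^2/N)$, which proves (5.5).

Choose $\varepsilon_N\ge1/L$ tending to zero so slowly that, in probability, all but $o(r)$ cells $w\in\Lambda$ satisfy $\sum_k|e_k(w)|^2\le\varepsilon_N$.

*Step 3: the scheme.* Call $w$ *admissible* if $\Lambda'$ is flat, $w$ holds no simulated target, and
$$\sum_{k\text{ simulated}}|e_k(w)|^2\le\varepsilon_N .$$
The receiver can check these conditions. Let $\tilde Y^\circ$ be $\tilde Y$ without its strong targets, and put
$$\mathcal T_w=\langle Q,\phi_w-d_w\rangle+\delta^{-1}\langle\tilde Y^\circ,\phi_w\rangle,\qquad\nu_\delta=1+\mu E[c;\,p'c\le1].$$
The scheme reports the admissible cells with $|\mathcal T_w|^2\ge(b+\delta)\nu_\delta L$.

Let $Y_w^\circ$ be $Y$ without its strong targets and without the targets in $w$. For admissible $w$,
$$\mathcal T_w=\langle Y_w^\circ,\phi_w\rangle+(1-\langle\phi_w,d_w\rangle)\sum_{v_k=w}z_k-\sum_k\sigma_ke_k(w)-\langle G_Q,d_w\rangle.\tag{5.6}$$

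We show that the last two terms are $o(\sqrt L)$ for all admissible $w$, outside an event whose probability decays faster than any power of $N$. Condition on $\mathcal F$. We may assume that all $c_k\le N^{1/4}$, so that $|e_k(w)|^2\le N^{-1/2}$.

- If $\sum_k|e_k(w)|^2\ge4\varepsilon_N/\delta$, Chernoff's bound shows that $w$ is admissible with probability at most $\exp(-\varepsilon_N\sqrt N/4)$.
- Otherwise, Hoeffding's inequality shows that $|\sum_k\sigma_ke_k(w)|>\varepsilon_N^{1/4}\sqrt L$ has probability at most $4\exp(-\kappa L/\sqrt{\varepsilon_N})$, with $\kappa=\kappa(\delta)>0$.

The last term of (5.6) is Gaussian of variance $O(1/L)$. A union bound over $w$ proves the assertion.

Lemma V.3 now gives $E_{FT}\le N^{2-b-\delta+o(1)}$. By Step 2 and (5.6), all but $o(r)$ true targets lie in admissible cells with $\mathcal T_{v_k}=z_k+o(\sqrt L)$. Hence $\liminf P_D\ge P(c>(b+\delta)\nu_\delta)$. Finally, $\nu_\delta\to\nu$ as $\delta\to0$, by (5.3). Letting $\delta\to0$ slowly proves (i).

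**(B)** *Proof of (ii).* Suppose $P_D\ge P(c\ge b\nu)+3\beta$ along a subsequence, with $\beta>0$. Choose $0<a<b\nu$ such that $P(c>a)\le P(c\ge b\nu)+\beta$. By Mecke's formula, there is $z$ with $|z|^2\le aL$ such that at least $\beta N^2$ cells $w$ are reported on input $Y+z\phi_w$ with probability at least $\beta$.

Among these cells, take the one least likely to be reported when empty. Let $\chi(y)$ be the probability of reporting $w$ after the targets outside $w$ with $c>\nu$ are added to $y$. The cell $w$ is occupied in $Y$ with probability $o(1)$, so Lemma V.5 applies. It gives $E_{FT}\ge N^{2-a/\nu-o(1)}$, a contradiction. ∎

**Proof of Theorem III.2.** The mutual information equals $Nh_N(\mu,1)$. Apply Lemma V.2. ∎

**Proof of Corollary III.3.** Here $\min\Psi=\min\{\mu,\log(1+\gamma)\}$, and $p_*=1$ if $\mu<\log(1+\gamma)$. So the first claim is Theorem III.1(i) with $b=2$.

Now let $S$ be arbitrary and $E_{FT}\to0$. If $\mu>\gamma/2$, then $c<2$. Apply (5.2) to pure noise, absorbing the other targets into the test. This gives $P_D\le o(1)+2N^{c+\varepsilon-2}E_{FT}\to0$ for small $\varepsilon$.

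Suppose $\mu>\log(1+\gamma)$. Apply the Donsker–Varadhan inequality to $L$ times the number of detected targets, conditionally on the reported set. It bounds the mutual information below by $LrP_D-(r+E_{FT})r/N$. Theorem III.2 then gives $\mu P_D\le\log(1+\gamma)+o(1)$. ∎

For Remark III.4, use the threshold $aL$ for $|\langle Y,\phi_w\rangle|^2$. Lemma V.3 with $\bar c=\infty$ gives $E_{FT}=N^{2-a/(1+\gamma)+o(1)}$. At a target, the statistic is $(c+o(1))L$ in probability.

## VI. Proofs of Lemmata

We use two standard identities [17]. Let $G$ be white Gaussian noise of variance $s$, independent of $X$, and let $Y'=X+G$. Put
$$m=E[G|Y'],\quad K=E[(G-m)(G-m)^*|Y'],\quad M=E[(G-m)^{\otimes2}|Y'].$$
Writing $\operatorname{ent}$ for differential entropy,
$$\frac{d}{ds}\operatorname{ent}(Y')=\frac{E\|m\|^2}{s^2},\qquad\frac d{ds}E\operatorname{tr}K=\frac{E(\|K\|^2+\|M\|^2)}{s^2}.\tag{6.1}$$
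The first derivative is a Fisher information, so it decreases in $s$. Thus $h_N$ is concave in $s$, with $0\le\partial_sh_N\le1/s$.

For a random target $U$, the density of $Z_{\lambda,s}$ satisfies $\partial_\lambda f=\frac NL(Ef(\cdot-U)-f)$. Hence
$$\partial_\lambda h_N=E\ell/L.\tag{6.2}$$
Since $E\ell$ is a relative entropy, this derivative decreases in $\lambda$ and lies in $[0,Ec/s]$. As $h_N(0,s)=\log s$, every subsequence of $h_N$ has a locally uniformly convergent subsequence.

Two more lemmata are needed for Lemma V.1. Assume its hypotheses, and fix an open disc $D\subset\mathbb C$ centered at $0$. Let $\zeta$ equal $0$ with probability $1/2$ and be uniform on $\sqrt L\,D$ otherwise. Let $v$ be uniform. For a noise level $s'$, put
$$Z'=Z_{\lambda_N,s'},\qquad Y'=Z'+\zeta\phi_v,$$
with densities $f_0$ and $f$. Note that $f\ge f_0/2$. Define the random function
$$\psi_N(\xi)=\frac1L\log\frac{f_0(Z')}{f(Z'+\sqrt L\,\xi\phi_v)},\qquad\xi\in\mathbb C .$$

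**Lemma VI.1 (Profiles).** *One can choose $s'\in[s_N,s_N+1/L]$ with the following property. Suppose events $E_N$ have probability $N^{-o(1)}$ along a subsequence. Then, along a further subsequence, there are outcomes in $E_N$ for which $\psi_N$ converges locally uniformly to a function $\psi$ such that:*

1. *$\psi\ge0$, $\psi(0)=0$, and $\sqrt{s\psi}$ is $1$-Lipschitz.*
2. *On $\{\xi\in D:\psi(\xi)<1\}$, the function $\psi-p_+|\xi|^2$ is locally convex and $\psi-p_-|\xi|^2$ is locally concave.*

*Proof.* Differentiating $\log f$ shows that $\frac12\nabla^2\psi_N(\xi)$ has eigenvalues
$$\frac1{s'}-\frac{\langle K\phi_v,\phi_v\rangle\pm|\langle M,\phi_v^{\otimes2}\rangle|}{s'^2},$$
where $K$ and $M$ are evaluated at $Z'+\sqrt L\xi\phi_v$. The numerators are twice conditional variances, so $\psi_N-|\xi|^2/s'$ is concave.

Fix $\varepsilon>0$. Let $\rho(\xi)$ be the larger distance of the two eigenvalues from $[p_+-\varepsilon,p_-+\varepsilon]$. Steps 1–4 show that
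$$E\big[\rho(\zeta/\sqrt L);\ \psi_N(\zeta/\sqrt L)\le1-\varepsilon\big]\ \text{ is negligible}.\tag{6.3}$$

*Step 1: choice of $s'$.* Let $m_0,M_0$ be defined for $Z'$ as $m,M$ are for $Y'$. Since $m=E[m_0|Y']$, (6.1) gives
$$E\|m-m_0\|^2=s'^2\frac d{ds'}\big(\operatorname{ent}Z'-\operatorname{ent}Y'\big).$$
We have $0\le\operatorname{ent}Y'-\operatorname{ent}Z'\le E|\zeta|^2/s'=O(L)$ and $E\operatorname{tr}K\le s'N$. Averaging this identity and (6.1) over $[s_N,s_N+1/L]$, we find $s'$ with
$$E(\|K\|^2+\|M\|^2+\|M_0\|^2)=O(NL),\qquad E\|m-m_0\|^2=O(L^2).\tag{6.4}$$

*Step 2: the trace of $K$.* We first show that $\operatorname{Var}\log f(Y')=O(NL)$, locally uniformly in the noise level. By the Gaussian Poincaré inequality, the noise contributes $O(N)$.

Split the targets into $\lceil N/L\rceil$ independent Poisson groups, with $\zeta\phi_v$ as one more group. The function $\log f(y)+\|y\|^2/s'$ is convex. So resampling a group lowers $\log f(Y')$ by at most
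$$\big(a^2+2a\max_u|\langle m,\phi_u\rangle|\big)/s',$$
where $a$ is the sum of the moduli of the old and new amplitudes. Both $a$ and the maximum have fourth moment $O(L^2)$, the latter by Jensen's inequality. The Efron–Stein inequality gives the variance bound.

Now observe $tX+\mathbf B_t$, where $X$ is the noiseless part of $Y'$ and $\mathbf B$ is standard complex Brownian motion. Time $t$ corresponds to noise level $1/t$. Let $\hat X_t$ be the conditional mean and $\iota_t$ the information density. Girsanov's formula gives the pointwise identity [18]
$$\iota_t=\int_0^t\|X-\hat X_u\|^2du+2\operatorname{Re}\int_0^t\langle X-\hat X_u,d\mathbf B_u\rangle .$$
We have $\operatorname{Var}\iota_t=O(NL)$, and the stochastic integral has variance $O(N)$.

Condition on the observations up to $t'=1/s'$. The conditional mean of $\|X-\hat X_u\|^2$ is at least $\operatorname{tr}K$ for $u\le t'$, and at most $\operatorname{tr}K$ for $u\ge t'$. So, for fixed small $\eta>0$,
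$$\frac{E\iota_{t'+\eta}-E\iota_{t'}}{\eta N}\le\frac{\operatorname{tr}K}N\le\frac{E\iota_{t'}-E\iota_{t'-\eta}}{\eta N},$$
up to errors of negligible mean absolute value.

Moreover $E\iota_t/N\to h(\lambda,1/t)+\log t$, whose one-sided derivatives at $1/s$ are $s-s^2p_\pm$. Taking $\eta$ small, the mean distance of $1/s'-\operatorname{tr}K/(Ns'^2)$ from $[p_+-\varepsilon,p_-+\varepsilon]$ is negligible.

*Step 3: the term $K$.* Expand $K=\sum_ua_u\pi(u)$, so that $a_0=\operatorname{tr}K/N$ and $\|K\|^2=N\sum|a_u|^2$. As a function of $v$, $\langle\pi(u)\phi_v,\phi_v\rangle$ is $\mathcal A(S,S)[u]$ times a character, and distinct $u$ give distinct characters. Parseval's identity and (2.1) give
$$\sum_v|\langle K\phi_v,\phi_v\rangle-\operatorname{tr}K/N|^2\le B^2\|K\|^2 .$$

The joint law of $(\zeta,v)$ and $Y'$ has density $N^{\psi_N(\zeta/\sqrt L)}$ with respect to the product of their laws. On the event in (6.3), we may therefore treat $v$ as independent of $Y'$ at the cost of a factor $N^{1-\varepsilon}$. The mean square of $\langle K\phi_v,\phi_v\rangle-\operatorname{tr}K/N$ on that event is at most $N^{-1-\varepsilon}B^2E\|K\|^2$, which is negligible.

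*Step 4: the term $M$.* Let $T=N^{-2}\sum_v\phi_v^{\otimes2}(\phi_v^{\otimes2})^*$. By (2.1) and (2.2), $\operatorname{tr}T^2\le(1+B^2)/N^2$.

The operator $T$ commutes with $\pi(1,0)^{\otimes2}$ and $\pi(0,1)^{\otimes2}$, which commute with each other up to $e^{4\pi i/N}$. Taking determinants shows that every eigenspace of $T$ has dimension at least $N/2$. So all its eigenvalues are $O(N^{-3/2})$.

Let $A_v$ be the component of $\phi_v^{\otimes2}$ in the eigenspaces with eigenvalue above $N^{-2+\varepsilon/2}$. The change of measure in Step 3 bounds the mean square of $\langle M,\phi_v^{\otimes2}-A_v\rangle$, on the event in (6.3), by $N^{-1-\varepsilon/2}E\|M\|^2$. This is negligible.

The tensor $A_v$ is symmetric, and its norm does not depend on $v$. Hence $\|A_v\|^2\le N^{2-\varepsilon/2}\operatorname{tr}T^2$ is negligible. We have
$$\begin{aligned}\langle M,A_v\rangle={}&\langle M_0,A_v\rangle+\big\langle E[G^{\otimes2}|Y']-E[G^{\otimes2}|Z'],A_v\big\rangle\\&-\big\langle(m-m_0)\otimes(m+m_0),A_v\big\rangle .\end{aligned}$$
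Since $v$ is independent of $M_0$, the first term has mean square $O(N^{-3/2}\cdot NL)$.

View $A_u$ as a matrix. Every fixed moment norm of $\langle G^{\otimes2},A_u\rangle$ and of $\|\overline{A_u}G\|$ is $O(\|A_u\|)$. So their maxima over the $N^2$ cells have negligible mean square. Jensen's inequality then handles the second term. Together with Cauchy–Schwarz and (6.4), it handles the third. This proves (6.3).

*Step 5: the limit.* By (6.3) and Markov's inequality, $\int_D\rho\,1_{\psi_N\le1-\varepsilon}$ is negligible outside a negligible event. Also, $P(\psi_N(\xi)<-\varepsilon)\le N^{-\varepsilon}$ for each fixed $\xi$.

A finite union of negligible events cannot cover $E_N$. By a diagonal choice we obtain outcomes in $E_N$ for which these integrals tend to zero for every rational $\varepsilon>0$, and $\liminf\psi_N(\xi)\ge0$ for every rational $\xi$.

We have $\psi_N(0)\le(\log2)/L$. So the concave functions $\psi_N-|\xi|^2/s'$ are locally bounded, and a subsequence of $\psi_N$ converges locally uniformly to some $\psi\ge0$ with $\psi(0)=0$. Property 2 follows by passing to the limit in the sense of distributions.

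Finally, at each $\xi$ there is a vector $g$ such that $0\le\psi(\xi+d)\le\psi(\xi)+g\cdot d+|d|^2/s$ for all $d$. This forces $|g|^2\le4\psi(\xi)/s$, which gives the Lipschitz bound. ∎

The next statement is a case of the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen [15].

**Lemma VI.2 (Simultaneous occurrence).** *Let $E_1,\dots,E_n$ be events of probability at least $\beta$ in a finite product of probability spaces, and let $0<q<1$. Draw a point and make $n$ copies of it. In each copy, independently resample each coordinate with probability $q$. With probability at least $\beta^{n/q}$, the $j$-th copy lies in $E_j$ for every $j$.*

*Proof.* For $t\ge0$ and $y=(1-q)t+q$,
$$(t^q-1)/q\le\log y+q(t-1).$$
Indeed, both sides vanish at $t=1$. The derivative of the right side is $(1-q)/y+q$. For $t\ge1$ it is at least $(1-q)/t+q\ge t^{q-1}$. For $t\le1$ it is at most $1/y\le t^{q-1}$.

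Let $\mathcal R$ be the resampling operator and $g\ge0$. Normalizing $Eg=1$, the inequality gives $E\log\mathcal Rg\ge\log\|g\|_q$ for one coordinate. This extends to products by induction, since $\|\cdot\|_q$ is concave on nonnegative functions. By Jensen's inequality,
$$E\prod_j\mathcal R1_{E_j}\ge\exp\sum_jE\log\mathcal R1_{E_j}\ge\beta^{n/q}.\qquad∎$$

**Proof of Lemma V.1.** (a) It suffices to treat a fixed $c>0$. Suppose that $P(\ell\le aL)\ge\beta>0$ along a subsequence, where $a<\min(1,p_+c)$. Choose $\varepsilon>0$ with $a'=a+3\varepsilon<\min(1,p_+c)$. Take $n$ equally spaced points $\xi_j$ on the circle $|\xi|^2=c$, and a disc $D$ containing this circle. Given $v$, each event $\{\ell(\sqrt L\xi_j)\le aL\}$ has probability at least $\beta$.

Write $Z_{\lambda_N,s_N}$ as a sum of $N$ independent, identically distributed summands. Apply Lemma VI.2 with $q=L^{-1/2}$. With probability $N^{-o(1)}$, the $j$-th resampled sum satisfies the $j$-th event for all $j$.

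More than $2nqN$ fresh summands are used with probability $e^{-\Omega(qN)}$. So we can fix the resampled indices, at most $2nqN$ in all, and keep probability $N^{-o(1)}$.

Let $Z'$ be the sum of all original and fresh summands, together with the extra noise required by Lemma VI.1. Its parameters still tend to $(\lambda,s)$. It is obtained from each resampled sum by adding an independent vector. By (5.1) and $f\ge f_0/2$, with probability $N^{-o(1)}$ we have $\psi_N(\xi_j)\le a+2\varepsilon$ for all $j$.

Let $\psi$ be the limit from Lemma VI.1. If the constant $n$ is large, property 1 gives $\psi\le a'<1$ on the whole circle.

Let $\rho_0$ be the infimum of the radii $\rho'$ such that $\psi<1$ on the annulus $\rho'\le|\xi|\le\sqrt c$. Every point of such an annulus is the midpoint of a chord of the outer circle that stays in the annulus. Convexity along this chord gives
$$\psi(\xi)\le a'-p_+(c-|\xi|^2)\le a'.$$
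By continuity, $\rho_0=0$. Then $\psi(0)\le a'-p_+c<0$, a contradiction.

(b) Apply Lemma VI.1 with $s'\in[s_N-1/L,s_N]$ and $D\supset\{p|\xi|^2\le1\}$. For any limit $\psi$, the function $\psi-p|\xi|^2$ is affine on the component of $0$ in $\{\psi<1\}\cap D$. It vanishes there, since $\psi$ has the minimum $0$ at $0$. So $\psi(\xi)=p|\xi|^2$ whenever $p|\xi|^2\le1$. Consequently the event
$$pc<1,\qquad\psi_N(z/\sqrt L)\ge pc+\varepsilon/3$$
is negligible.

The laws of $Z'+U$ and $Z'$ differ by $O(\sqrt{L/N})$ in total variation, because this holds for their numbers of targets. Markov's inequality therefore gives $(f/f_0)(Z'+U)\le N^{\varepsilon/3}$ outside a negligible event. By (5.1), raising the noise from $s'$ to $s_N$ adds at most $\varepsilon L/3$ to the ratio, again outside a negligible event. ∎

**Proof of Lemma V.2.** For $p\ge0$ put $g_0=P(pc\ge1)$ and $g_1=E[c;pc<1]$. Then $\Theta(t)\le g_0+g_1t$ for all $t\geq0$, with equality at $t=p$.

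*Upper bound.* Let $p>0$. The numbers of targets with $pc\ge1$ in the various cells have joint entropy $(\lambda g_0+o(1))N$. By (2.2), given these numbers, the covariance of $Z_{\lambda,s}$ is $(s+\lambda g_1)I$ plus one rank-one term of norm $O(L)$ per such target. Each term adds $O(\log L)$ to the log-determinant. Gaussians maximize entropy for a given covariance, so
$$\limsup h_N\le\lambda g_0+\log(s+\lambda g_1)\le ps-1-\log p+\lambda\Theta(p).$$
This argument does not use (2.1).

*Lower bound.* Let $h$ be a subsequential limit. By (6.2), concavity in $\lambda$, Lemma V.1(a) and $E\ell_-\le1$,
$$h(\lambda,s)-h(\lambda-t,s)\ge t\,\Theta(p_+(\lambda,s))\qquad(0<t\le\lambda).$$
Fix $(\lambda,s)$ with $\lambda>0$, and take $p=p_+(\lambda,s)$. Apply the inequality at $(\lambda,s+g_1t)$. The right derivative of a concave function is right-continuous, so
$$\begin{aligned}h(\lambda-t,s+g_1t)&\le h(\lambda,s)+g_1tp-t\Theta(p)+o(t)\\&=h(\lambda,s)-g_0t+o(t).\end{aligned}$$
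The definition of $F$ gives $F(\lambda-t,s+g_1t)\ge F(\lambda,s)-g_0t$. Thus, for $\varepsilon>0$, the function $h-F+\varepsilon\lambda$ strictly decreases along this direction.

Its minimum on the triangle
$$0\le\lambda\le\lambda_0,\qquad s_0\le s\le s_0+(\lambda_0-\lambda)Ec$$
must therefore lie on $\lambda=0$, where $h=F=\log s$. Letting $\varepsilon\to0$ gives $h(\lambda_0,s_0)\ge F(\lambda_0,s_0)$. ∎

**Proof of Lemma V.3.** We may delete the targets with $c>N^{1/4}$, since the probability that one is present decays faster than any power of $N$. Let $\varrho$ be the intensity measure of the remaining targets. Put $t_\eta(y)=2\operatorname{Re}\langle y,\eta\phi_w\rangle$, with $\eta=O(\sqrt L)$.

By (2.1), $t_\eta=o(1)$ uniformly on the support of $\varrho$. By the random phases and (2.2),
$$\int t_\eta\,d\varrho=0,\qquad\int t_\eta^2\,d\varrho=2|\eta|^2(\nu-s+o(1)).\tag{6.5}$$
Therefore
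$$\log Ee^{t_\eta(Z)}=s_N|\eta|^2+\int(e^{t_\eta}-1)\,d\varrho=\nu|\eta|^2+o(L).\tag{6.6}$$
The Gärtner–Ellis theorem finishes the proof. ∎

**Proof of Lemma V.4.** Form $Y^+$ and $Q$, and let $f^+$ be the density of $Y^+$. Averaging over a target amplitude $z'$, define
$$q_w(y)=\frac{E_{z'}f^+(y-z'\phi_w)}{f^+(y)},\qquad\mathcal L=\{w:q_w(Y^+)\ge N^{1-\varepsilon}\}.$$
Since $Eq_w(Y^+)=1$, we have $E|\mathcal L|\le N^{1+\varepsilon}$.

Add an independent target $U=z\phi_v$ to $Y^+$. Then $\ell(z)-\log q_v(Y^++U)$ is the information density of $z$ given $v$. Its mean is at most $\log(1+L\,Ec/s)$, and its negative part has mean at most $1$. So it is $o(L)$ in probability. By Lemmata V.1 and V.2, apart from $o(N/L)$ exceptions, $\mathcal L$ contains the targets with $p'c>1$ and omits those with $p'c<1-2\varepsilon$.

Keep the cells $w\in\mathcal L$ that hold no simulated target and satisfy $|\langle Q,\phi_w\rangle|\ge\frac12\sqrt{sL}$. A true target with $pc>1$ has $|z|^2\ge sL$ by (5.3), and the rest of $\langle Q,\phi_v\rangle$ has bounded variance. It therefore passes this test with probability tending to one.

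Now let $w$ hold no target of either kind. Condition on $\mathcal F$, on the event $\sum|z_k|^2\le CN$, whose probability tends to one. By (2.1) and Hoeffding's inequality, $w$ passes with probability $O(N^{-\kappa})$. Here $\kappa>0$ depends on $\delta$ but not on $\varepsilon$. For $\varepsilon<\kappa/2$, only $o(N/L)$ such cells are kept, in probability.

Let $\delta\to0$ slowly, with $\varepsilon<\min(\delta,\kappa/2)$. Since $p'\to p$ and $P(pc=1)=0$, the total number of errors is $o(N/L)$. ∎

**Proof of Lemma V.5.** Replace $c$ by $c1_{c\le\nu}$. This subtracts $\mu E[\min(1,pc);c>\nu]$ from $\Psi(p)$, a term that is maximal at $p_*$. So $p_*$ remains the unique minimizer. By (5.3), $\nu$ is also the variance in Lemma V.3.

Let $\varrho$ be the intensity of the targets of $Z$, and put $\theta=1-N^{-1/4}$. Let $Z_\theta$ have intensity $\theta\varrho$ and noise variance $\theta$.

*Step 1: a small shift.* Apply Lemma V.1(b) at $(\theta\mu,\theta)$. Markov's inequality and a diagonal choice give numbers $c_0=c_0(N)$, in a compact subset of $(0,\nu)$, such that
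$$P\big(\ell(z_0)\ge(c_0/\nu+\varepsilon)L\big)\ \text{ is negligible}$$
whenever $|z_0|^2=c_0L$ and $\varepsilon>0$ is fixed. If $P(0<c<\nu)=0$, the vector is Gaussian and this holds with $c_0=\nu/2$.

Deleting the targets in $w$ changes the expectation of a test by at most $1/N$. Since $c_0/\nu$ stays below $1$, (5.2) gives, for small $\varepsilon$ and every test $\chi'$,
$$E\chi'(Z_\theta+z_0\phi_w)\le N^{c_0/\nu+\varepsilon}E\chi'(Z_\theta)+\text{negligible}.$$

Let $Z_\theta^\eta$ have the law of $Z_\theta$ tilted by $e^{t_\eta}$, where $\eta=z_0/\nu$. Consider the slab $|\langle y,\phi_w\rangle-z_0|\le\varepsilon\sqrt L$. By Lemma V.3, it contains $Z_\theta+z_0\phi_w$ outside a negligible event. By (6.6), the tilting density on it is at least $N^{c_0/\nu-C\varepsilon}$. Restrict $\chi'$ to the slab. As $\varepsilon$ is arbitrary,
$$E\chi'(Z_\theta+z_0\phi_w)\ge N^{-o(1)}\quad\Longrightarrow\quad E\chi'(Z_\theta^\eta)\ge N^{-o(1)}.\tag{6.7}$$
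The vector $Z_\theta^\eta$ is again a Poisson sum plus noise. Its intensity is $\theta e^{t_\eta}\varrho$, and its noise has mean $\theta\eta\phi_w$.

*Step 2: iteration.* Write $z=z_1+\dots+z_n$, with $|z_j|^2=c_0L$ and $n$ independent of $N$. Put $\eta_j=z_j/\nu$. Let $Z^{(i)}$ have noise of variance $1$ and mean $\theta\sum_{j\le i}\eta_j\phi_w$, and targets of intensity
$$(1+\rho_i)\varrho,\qquad\rho_i=\theta\sum_{j\le i}(e^{t_{\eta_j}}-1).$$
By (2.1), $\rho_i=O(L/\sqrt N)$ on the support of $\varrho$, so $1+\rho_i\ge\theta$. Hence, in law,
$$Z^{(i)}=Z_\theta+\Xi_i,\qquad Z^{(i+1)}=Z_\theta^{\eta_{i+1}}+\Xi_i,$$
with the same independent vector $\Xi_i$.

Absorb $\Xi_i$ and the remaining shift into the test. Starting from $Z^{(0)}=Z$, induction with (6.7) gives
$$E\chi\Big(Z^{(i)}+\sum_{j>i}z_j\phi_w\Big)\ge N^{-o(1)},\qquad i=0,\dots,n .$$

*Step 3: the cost of the bias.* Let $W$ be the likelihood ratio of the targets and noise of $Z^{(n)}$ with respect to those of $Z$. With $\eta=z/\nu$, we have $\rho_n=\theta t_\eta+O(L^2/N)$. For fixed $\alpha>1$, (6.5) gives
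$$\begin{aligned}\log EW^\alpha&=\alpha(\alpha-1)\theta^2|\eta|^2+\int\big((1+\rho_n)^\alpha-1-\alpha\rho_n\big)d\varrho\\&=\alpha(\alpha-1)|z|^2/\nu+o(L).\end{aligned}$$
Hölder's inequality and the case $i=n$ yield $E\chi(Z)\ge N^{-\alpha a/\nu-o(1)}$. Let $\alpha\downarrow1$. ∎

## References

[1] A. Fish and S. Gurevich, Performance estimates of the pseudo-random method for radar detection. arXiv:1404.6862.

[2] A. Fish, S. Gurevich, R. Hadani, A. Sayeed and O. Schwartz, Delay-Doppler channel estimation with almost linear complexity. arXiv:1208.4405.

[3] W. Alltop, Complex sequences with low periodic correlations. *IEEE Trans. Inf. Theory* 26 (1980).

[4] S. Gurevich, R. Hadani and N. Sochen, The finite harmonic oscillator and its applications to sequences, communication and radar. *IEEE Trans. Inf. Theory* 54 (2008).

[5] M. Herman and T. Strohmer, High-resolution radar via compressed sensing. *IEEE Trans. Signal Process.* 57 (2009).

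[6] E. Candès and Y. Plan, Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* 37 (2009).

[7] W. Bajwa, R. Calderbank and S. Jafarpour, Why Gabor frames? Two fundamental measures of coherence and their role in model selection. *J. Commun. Netw.* 12 (2010).

[8] D. Guo and S. Verdú, Randomly spread CDMA: asymptotics via statistical physics. *IEEE Trans. Inf. Theory* 51 (2005).

[9] G. Reeves and H. Pfister, The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory* 65 (2019). Also J. Barbier, M. Dia, N. Macris and F. Krzakala, The mutual information in random linear estimation. *Allerton Conference* (2016).

[10] G. Reeves, J. Xu and I. Zadik, The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

[11] C. Luneau, J. Barbier and N. Macris, Information theoretic limits of learning a sparse rule. arXiv:2006.11313.

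[12] S. Kowshik and Y. Polyanskiy, Fundamental limits of many-user MAC with finite payloads and fading. arXiv:1901.06732.

[13] R. Dudeja, S. Sen and Y. M. Lu, Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Trans. Inf. Theory* 70 (2024).

[14] J.-C. Mourrat, Hamilton–Jacobi equations for mean-field disordered systems. *Ann. H. Lebesgue* 4 (2021).

[15] E. Mossel, K. Oleszkiewicz and A. Sen, On reverse hypercontractivity. *Geom. Funct. Anal.* 23 (2013).

[16] R. F. Barber and E. Candès, Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43 (2015).

[17] M. Payaró and D. Palomar, Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory* 55 (2009).

[18] K. Venkat and T. Weissman, Pointwise relations between information and estimation in Gaussian noise. *IEEE Trans. Inf. Theory* 58 (2012).
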